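# State Following (StaF) Kernel Functions for Optimal Control: When Local Bellman Errors Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

The State Following (StaF) approach to adaptive dynamic programming rests on the premise that a nearly optimal control can be learned from Bellman errors evaluated in a small ball around the current state. This paper shows that the premise fails for smooth systems and holds for analytic ones. For every controller that consults the model only near its own trajectory, there is a $C^\infty$ regulation problem, with quadratic cost and a smooth value function, on which the state diverges.

For analytic systems with a nonvanishing input matrix, a StaF law is developed that is arbitrarily close to optimal for any radius of the ball. The law averages the Bellman error over an ensemble of critics, which makes the learning problem convex. It requires no excitation condition and no initial stabilizing policy, and the value function need only be locally Lipschitz. With $M$ exponential kernels in dimension $n$, the error decays as a power of $M$. It decays as $\exp(-cM^{1/n})$ when the value function is analytic, which is the optimal order for predetermined evaluation points.

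The main tool is an existence theorem. Even when the value function has kinks, it is a uniform limit of means of holomorphic ensembles that satisfy the Hamilton–Jacobi–Bellman equation exactly on average.

## 1. Introduction

Adaptive dynamic programming (ADP) tunes a parametrized critic so that it nearly satisfies the Hamilton–Jacobi–Bellman (HJB) equation. Rosenfeld, Kamalapurkar and Dixon [1] proposed to do this only in a ball that travels with the state, using exponential kernels centered in that ball. They showed that a function which can be sampled directly can be tracked in this way. For control, they posed the problem of keeping the Bellman error (BE) small on the moving ball.

The value function cannot be sampled, however, and a small local BE does not identify it. In two or more dimensions, the HJB equation typically has an infinite dimensional family of solutions on a ball away from the origin. The value function is distinguished among them by its behavior outside the ball. The companion paper [2] proves ultimate boundedness under an excitation hypothesis and gain inequalities, and notes that these prevent the ball from being arbitrarily small. The method of [3] adds a separate approximation near the origin. These results leave open whether local Bellman errors can produce a control of prescribed accuracy.

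Three results are established here.

1. For smooth systems, no state following controller can guarantee even a bounded state, whatever its memory or computing power (Theorem 3.1).
2. For analytic systems, a strongly convex program in the Bellman errors at the moving centers recovers the value function, with or without kinks. Its solution can be tracked by gradient steps from any initial weights, and it yields a nearly optimal controller (Theorems 6.1, 6.2 and 7.1).
3. When the value function is analytic, accuracy $\epsilon$ is reached with $O(\log^n(1/\epsilon))$ kernels and evaluation points. No predetermined set of evaluation points of smaller order suffices, for any radius (Theorem A.1).

Analytic data are determined by their values on a ball, so the necessary information is present in principle. The difficulty is to make the Bellman equations at the centers extract it, without identifying or extending the model. The value function is selected by an *inequality*, since it is the largest subsolution of the HJB equation. Inequalities do not propagate by analytic continuation. Equalities do, but a value function with kinks is not an analytic solution.

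Ensembles resolve this conflict. If the *mean* BE of a random critic vanishes on a ball, then it vanishes everywhere. By concavity of the Hamiltonian, the mean critic is then a subsolution everywhere. Theorem 5.1 shows that enough subsolutions arise in this way.

The description of the value function by subsolutions is classical [4]. It underlies the moment and sum of squares methods of [5] and the kernel methods of [6, 7], all of which use the model throughout the domain. Ehring, Azmi and Haasdonk [8] recover a smooth value function from verification conditions, and use the identity theorem in the analytic case.

Several tools used below also have earlier sources. Enforcing sum of squares identities at sample points is due to Löfberg and Parrilo [9], and the passage to second moments is Shor's relaxation [10]. Theorem 4.2 is a stable extrapolation estimate of a familiar kind (cf. [11]). Section 5 adapts the spirals and the perturbation argument of Nash [12, 13], with an iteration in the spirit of Källén [14]. Section 3 builds on the observation that a time varying linear system may be impossible to stabilize without preview (cf. [15]).

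Section 2 states the problem, and Section 3 treats smooth systems. Section 4 gives two bounds for the exponential kernel, and Section 5 constructs the ideal ensembles. Section 6 develops the weight update law, which is applied to control in Section 7. The Appendix contains the lower bound.

## 2. The StaF Control Problem Statement

Consider the regulation problem
$$\dot x=f(x)+g(x)u,\qquad J(x_0,u)=\int_0^\infty \big(Q(x)+|u|^2\big)\,dt,\qquad V(x_0)=\inf_uJ(x_0,u),$$
with $x\in\mathbb R^n$. A constant positive definite control weight can be absorbed into $g$. Throughout, $f,g,Q$ are locally Lipschitz, $f(0)=0$, $Q(0)=0$, and $Q(y)\ge q|y|^2$ for some $q>0$. The value function $V$ is assumed to be finite and locally Lipschitz. The closed ball of radius $r$ about $x$ is denoted by $N_r(x)$.

Set $G=\frac14gg^T$, $\tau=\operatorname{tr}G$, and
$$H(y,p)=Q(y)+f(y)^Tp-p^TG(y)p,\qquad \Gamma(\phi,\psi)=\nabla\phi^TG\nabla\psi,\qquad\Gamma(\phi)=\Gamma(\phi,\phi).$$
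The BE of a critic $W$ is $H(y,\nabla W(y))$. Along any trajectory,
$$\frac{d}{dt}W(x)+Q(x)+|u|^2=H(x,\nabla W)+\big|u+\tfrac12g^T\nabla W\big|^2.\tag{1}$$

Three standard facts will be used.

- A trajectory of finite cost $J$ remains in $\{V\le J\}$ and satisfies $\liminf_{t\to\infty}|x(t)|=0$.
- The inequality $H(y,\nabla V)\ge0$ holds wherever $V$ is differentiable, with equality where $V$ is $C^1$.
- By (1), a smooth solution of $H(y,\nabla W)=0$ that lies between two positive multiples of $|y|^2$ equals $V$.

**Definition 2.1.** A *state following controller of radius $r$* assigns a control signal to each problem $(f,g,Q)$ and initial state, subject to the following condition. If $x(\cdot)$ is the trajectory produced for one problem, and a second problem has the same data on $\bigcup_{t\le T}N_r(x(t))$, then the two controls agree on $[0,T]$.

For the positive results, fix a compact operating set $D$ and any $r>0$. Let $\bar v$ be the maximum of $V$ over the points within distance $2r$ of $D$. Given $L>0$, write
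$$B_s=[-L-s,L+s]^n,\qquad\Omega_s=\{z\in\mathbb C^n:|\operatorname{Re}z_i|<L+s,\ |\operatorname{Im}z_i|<s\text{ for all }i\}.$$

**Assumption 2.2.** The set $\{V\le\bar v+1\}$ is contained in $B_0$. For some $\rho>0$, the data $f,g,Q$ extend from $\Omega_\rho\cap\mathbb R^n$ to bounded holomorphic functions on $\Omega_\rho$, and $\inf_{\Omega_\rho}|\tau|>0$.

If the data are real analytic, $g(y)$ is never the zero matrix, and $V$ is radially unbounded, then the assumption holds for every large $L$ and every correspondingly small $\rho$. It is in force in Sections 4–7.

The kernel is $K(y,c)=\exp(y^Tc)$. The centers form a lattice of the type used in [1, Theorem 4.1]:
$$c_\nu(x)=x+\frac rk\nu,\qquad\nu\in\mathbb N_0^n,\quad\nu_1+\dots+\nu_n\le k.$$
There are $M=\binom{n+k}{n}$ centers, all in $N_r(x)$. Write $K_\nu=K(\cdot,c_\nu(x))$. The critic $\sum w_\nu K_\nu$ and its gradient vanish at the origin exactly when $w$ lies in
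$$E=\Big\{w\in\mathbb R^M:\sum w_\nu=0,\ \sum w_\nu\nu=0\Big\}.$$

An *ensemble* is a random weight vector in $E$. Only its mean $w$ and its second moment matrix $S$ matter. These range over the closed convex set
$$\mathcal W=\{\theta=(w,S):w\in E,\ \operatorname{range}S\subset E,\ S\succeq ww^T\}.$$
The mean critic and the mean BE are
$$\hat V=\sum_\nu w_\nu K_\nu,\qquad\bar\delta=Q+f^T\nabla\hat V-\sum_{\nu,\mu}S_{\nu\mu}\Gamma(K_\nu,K_\mu).$$
Both are affine in $\theta$, and the choice $S=ww^T$ recovers a single StaF critic. At real points the matrix $(\Gamma(K_\nu,K_\mu))$ is positive semidefinite, so
$$H(y,\nabla\hat V(y))\ge\bar\delta(y).\tag{2}$$
The problem is to approximate $V$ on $N_r(x)$ when the model enters only through the $M$ numbers $\bar\delta(c_\nu(x))$.

## 3. Infeasibility for Smooth Systems

The first theorem shows that smoothness of the data and of the value function cannot support any state following method.

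**Theorem 3.1.** *For every $r>0$ there are constants $c,C>0$ and a state $x_0\in\mathbb R^3$ with the following property. For every state following controller of radius $r$, there is a single input problem with $f,g,V\in C^\infty$, $Q(x)=|x|^2$ and $c|x|^2\le V(x)\le C|x|^2$, for which the trajectory from $x_0$ is unbounded.*

**Proof.** Write $x=(\xi,z)\in\mathbb R\times\mathbb R^2$ and set $T=r+3$. Let $\varphi\ge0$ be smooth, supported in $(0,1)$, and of integral one. For a sequence of signs $(s_j)_{j\in\mathbb Z}$, define
$$A(\xi)=\begin{pmatrix}1&\sum_js_j\varphi(\xi-jT-r-2)\\0&1\end{pmatrix},\qquad B(\xi)=\begin{pmatrix}0\\ \sum_j\varphi(\xi-jT)\end{pmatrix}.$$

First consider $dz/d\xi=Az+Bu$ with running cost $|z|^2+u^2$. The control acts only in the windows $(jT,jT+1)$. If one window is used to make $z_2=-s_jz_1$, then $z_1=0$ at $\xi=(j+1)T$, and the next window can be used to make $z_2=0$. Hence the optimal cost is at most $C|z|^2$, uniformly in the starting point and the signs. It is at least $c|z|^2$ because the coefficients are bounded. As in [16], the finite horizon Riccati solutions increase to a smooth solution of
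$$P'+A^TP+PA-PBB^TP+I=0,\qquad cI\preceq P(\xi)\preceq CI.$$

Set $V=\xi^2+z^TP(\xi)z$, $f_0=(1,Az)$, $g_0=(0,B)$, and
$$Y=\big(-\tfrac12\xi,\ -\tfrac12P^{-1}z+\tfrac14\xi P^{-1}P'z\big).$$
Direct computation gives
$$\nabla V^Tf_0-\tfrac14(g_0^T\nabla V)^2=2\xi-|z|^2,\qquad\nabla V^TY=-|x|^2.$$
Let $\chi$ be smooth, equal to one on $\mathcal K=\{z_1\ge4\sqrt{1+\xi^2}\}$, and zero where $z_1\le3\sqrt{1+\xi^2}$. On its support, $m=|x|^2/(|z|^2-2\xi)$ is smooth and takes values in $[1/2,2]$. Define
$$f=\chi^2mf_0+(1-\chi^2)Y,\qquad g=\chi\sqrt m\,g_0.$$
Then $H(x,\nabla V)=0$, so $V$ is the value function. On $\mathcal K$ the data do not involve $P$, and they depend on $s_j$ only where $jT+r+2<\xi<(j+1)T$.

Take $x_0=(0,4+5r,0)$ and $s_j=1$ for $j<0$. The remaining signs are chosen inductively so that
$$z_1\ge(4+5r)e^{\xi}\tag{3}$$
along the trajectory. For $\xi\ge0$, (3) implies $N_r(x)\subset\mathcal K$, and on $\mathcal K$ the clock satisfies $\dot\xi=m$.

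Suppose that $s_0,\dots,s_{j-1}$ have been chosen and that (3) holds up to $\xi=jT$. It continues to hold up to $\xi=jT+1$, since $dz_1/d\xi=z_1$ in the window. Until then, the data within distance $r$ of the trajectory do not depend on $s_j,s_{j+1},\dots$, so neither does the trajectory.

Choose $s_j$ so that $s_jz_2\ge0$ at $\xi=jT+1$. The sign of $z_2$ does not change before the next window. Therefore $dz_1/d\xi\ge z_1$, and (3) holds up to $\xi=(j+1)T$.

Either the trajectory escapes in finite time, or the induction continues indefinitely and (3) gives $z_1(t)\ge e^{t/2}$. ∎

Adjoining a decoupled state $\dot z_3=u_2$ makes the input matrix nowhere zero without affecting the proof. Thus analyticity cannot be weakened to smoothness in the results below. The theorem is consistent with the conditional stability result of [2], but it shows that no design based on local information can meet the hypotheses of that result on all smooth problems.

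## 4. Explicit Bounds for the Exponential Kernel

Set $\sigma=\rho/(48n)$, and let $\|\cdot\|_s$ be the supremum norm on $\Omega_s$. Let $\mathcal H_s$ be the space of bounded holomorphic functions on $\Omega_s$ that are real at real points and vanish at the origin together with their gradient. Constants $C,c>0$ may depend on the problem and on $D,r,L,\rho$. They do not depend on $k$, on $x\in D$, or on the parameters $\epsilon$ and $N$ below.

Three classical facts about polynomials are needed, for fixed $0<s<s'$.

- **(P1)** A bounded holomorphic function $h$ on $\Omega_{s'}$ is within $Ce^{-cN}\|h\|_{s'}$, on $\Omega_s$, of a polynomial of degree at most $N$ (Bernstein–Walsh; see [17]). The polynomial may be taken real if $h$ is real at real points.
- **(P2)** A polynomial of degree at most $N$ that is bounded by one on a fixed real cube has first derivatives bounded by $CN^2$ there. It is bounded by $(C(1+|z|))^N$ on $\mathbb C^n$ (Markov, Bernstein).
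- **(P3)** A function $\phi\in C^6(B_{s'})$ is within $C\|\phi\|_{C^6}/N$, in $C^5(B_s)$, of a polynomial of degree at most $N$ [18].

**Theorem 4.1.** *There is $a>0$, depending only on $n,L,\rho$, with the following property. For all large $k$, all $x\in D$ and all $\phi\in\mathcal H_{5\sigma}$, some $w\in E$ satisfies*
$$\Big\|\phi-\sum w_\nu K_\nu\Big\|_{2\sigma}\le Ce^{-2ak}\|\phi\|_{5\sigma}.$$

**Proof.** As in [1], put $\zeta_i(z)=(k/r)(e^{rz_i/k}-1)$. The span of the $K_\nu$ consists of the functions $e^{x^Tz}P(\zeta(z))$ with $\deg P\le k$.

As $k\to\infty$, the map $\zeta$ and its local inverse tend to the identity on bounded sets. Thus, for large $k$, $\zeta(\Omega_{2\sigma})\subset\Omega_{3\sigma}$. Moreover, $e^{-x^Tz}\phi(z)$, regarded as a function of $\zeta$, belongs to $\mathcal H_{4\sigma}$ and has norm at most $C\|\phi\|_{5\sigma}$.

Approximate this function on $\Omega_{3\sigma}$ by (P1). By Cauchy's estimate, the affine part of the approximating polynomial is exponentially small. Deleting it places the weights in $E$. ∎

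The next bound transfers smallness from the centers to the whole cube.

**Theorem 4.2.** *For every $a'>0$ there is $b>0$, depending only on $a',n,r,L,\rho$, with the following property. For all large $k$, all $x\in D$ and all bounded holomorphic $h$ on $\Omega_\sigma$,*
$$\|h\|_{C^2(B_0)}\le Ce^{-bk}\Big(\|h\|_\sigma+e^{a'k}\max_\nu|h(c_\nu(x))|\Big).$$

**Proof.** Normalize the bracket to one. Choose $0<\kappa\le1/n$ with
$$\kappa r/\sigma\le e^{-1}(4e)^{-n},\qquad\kappa(1+n\log(4e))\le a'.$$
Put $j=\lfloor\kappa k\rfloor$ and $s=jr/k$. The centers with $\nu\in\{0,\dots,j\}^n$ form a tensor grid in the polydisc of radius $s$ about $x$. In one variable, the sum of the moduli of the Lagrange polynomials on this disc is at most
$$\sum_{i=0}^j\frac{(2j)^j}{i!(j-i)!}\le(4e)^j.$$
The Taylor polynomial of $h$ of degree $j$ at $x$ has error at most $2(s/\sigma)^{j+1}$ on the polydisc, and interpolation on the grid reproduces it. Hence, on the polydisc,
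$$|h|\le(4e)^{nj}\big(e^{-a'k}+4(s/\sigma)^{j+1}\big)\le5e^{-j}.$$

For large $k$, $s\ge s_0:=\kappa r/2$, and also $4s_0<\sigma/2$. Let $m(z,t)$ be the maximum of $|h|$ on the polydisc of radius $t$ about $z\in\Omega_{\sigma/2}$. Since $m(z,4s_0)\le1$, the three circles theorem gives $m(z,2s_0)\le m(z,s_0)^{1/2}$.

Every point of the convex set $\Omega_{\sigma/2}$ is reached from $x$ in a bounded number of steps of length $s_0$. Therefore $\|h\|_{\sigma/2}\le Ce^{-bk}$, and Cauchy's estimate completes the proof. ∎

From now on, $a$ is the constant of Theorem 4.1. The constant $b$ is that of Theorem 4.2 for $a'=a$, decreased if necessary so that $b\le a$.

## 5. Existence of Ideal Ensembles

Theorem 4.2 is useful only when the mean BE at the centers is exponentially small. By Theorem 4.1, this can be achieved if there is a holomorphic ensemble whose mean BE is exactly zero. Such ensembles take the place of the ideal weights of [1].

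A function $h$ is called *representable at cost $B$* if
$$h=\int\Gamma(\phi_t)\,dt\ \text{ on }\Omega_{5\sigma},\qquad\int\|\phi_t\|_{5\sigma}^2\,dt\le B,$$
for a family $\phi_t\in\mathcal H_{5\sigma}$ and a positive measure $dt$. Only countable sums and integrals of continuous families over a cube will occur. If $H(\cdot,\nabla U)$ is represented in this way, then a random function with mean $U$ and covariance $\int\phi_t(z)\phi_t(z')\,dt$ has mean BE zero.

**Theorem 5.1 (Ideal Ensemble Theorem).** *There is an absolute constant $\gamma$ with the following property. For every sufficiently small $\epsilon>0$, there is a polynomial $U\in\mathcal H_{5\sigma}$ such that*
$$|U-V|\le C\epsilon\ \text{ on }\{V\le\bar v\},\qquad\|U\|_{5\sigma}^2\le\exp(\epsilon^{-\gamma}),$$
*and $H(\cdot,\nabla U)$ is representable at cost $\exp(\epsilon^{-\gamma})$.*

The proof uses two lemmas. The first removes an error that is small on a complex neighborhood, and the second removes an error that is small only at real points. The basic identity, which follows from the product rule, is
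$$\Gamma(\alpha\cos\ell,\alpha'\cos\ell)+\Gamma(\alpha\sin\ell,\alpha'\sin\ell)=\alpha\alpha'\,\Gamma(\ell)+\Gamma(\alpha,\alpha').\tag{4}$$

Since $G(0)\neq0$, the vectors with $v^TG(0)v>0$ form a dense open set. Fix a finite set $\mathcal V$ of such vectors for which the $(v^Tz)^2$ span the quadratic forms and the $(v^Tz)^3$ span the cubic forms. Let $\beta_1,\beta_2,\dots$ be the finite list of functions
$$(v^Tz)^2,\quad z^\mu,\quad z^\mu\cos z_i,\quad z^\mu\sin z_i\qquad(v\in\mathcal V,\ |\mu|=2,\ 1\le i\le n),$$
and put $h_*=\sum_j\Gamma(\beta_j)$.

**Lemma 5.2.** *There is $\eta_0>0$ such that $h_*+h$ is representable at cost $C$ whenever $h\in\mathcal H_{6\sigma}$ and $\|h\|_{6\sigma}\le\eta_0$.*

**Proof.** The first step is to construct linear maps $S_j:\mathcal H_s\to\mathcal H_{s-d}$, for $5\sigma\le s-d<s\le6\sigma$, with
$$h=2\sum_j\Gamma(\beta_j,S_jh),\qquad\|S_jh\|_{s-d}\le Cd^{-2}\|h\|_s.\tag{5}$$
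For $i=2,3$,
$$\Gamma\big((v^Tz)^2,(v^Tz)^i\big)=2i\,(v^Tz)^i\,v^TG(z)v.$$
Subtracting a combination of these functions, with coefficients linear in the 3-jet of $h$ at the origin, leaves a function $h'=O(|z|^4)$. Taylor's formula gives $h'=\tau\sum_{|\mu|=2}z^\mu\alpha_\mu$, where
$$\alpha_\mu(z)=\frac2{\mu!}\int_0^1(1-t)\,\partial^\mu(h'/\tau)(tz)\,dt=O(|z|^2).$$
Apply (4) with $\alpha=z^\mu$, $\alpha'=\alpha_\mu$ and $\ell=z_i$, and sum over $i$ using $\tau=\sum_i\Gamma(z_i)$. This expresses each $\tau z^\mu\alpha_\mu$ in the required form. The bound in (5) is Cauchy's estimate.

Now put $h_0=h$, $t_i=2^{-i-1}$, and
$$\phi_{ij}=t_i^{1/2}\beta_j+t_i^{-1/2}S_jh_i,\qquad h_{i+1}=-t_i^{-1}\sum_j\Gamma(S_jh_i).$$
By (5),
$$\sum_j\Gamma(\phi_{ij})=t_ih_*+h_i-h_{i+1}.\tag{6}$$
With $s_i=(5+2^{-i})\sigma$, Cauchy's estimate gives
$$\|h_{i+1}\|_{s_{i+1}}\le C2^{7i}\|h_i\|_{s_i}^2.$$
If $C\eta_0\le2^{-7}$, induction yields $\|h_i\|_{s_i}\le\eta_02^{-7i}$. Consequently $\sum_{i,j}\|\phi_{ij}\|_{5\sigma}^2\le C$, and summing (6) over $i\ge0$ proves the lemma. ∎

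**Lemma 5.3.** *There is $\eta_1>0$ such that, for all large integers $N$, the function $h_*+h$ is representable at cost $\exp(N^{19})$ whenever*
$$h\in\mathcal H_\rho,\qquad\|h\|_{C^4(B_{3\rho/4})}\le\eta_1,\qquad\|h\|_\rho\le e^N.$$

**Proof.** Take $\eta_1\le1$, and put $\eta=\eta_1+1/N$ and $\lambda=N^{18}$.

*Step 1: an identity for Gaussian families.* Fix quadratic forms $q_j$ whose squares span the quartic forms. For $t\in\mathbb R^n$, define the entire functions
$$\varrho_t(z)=\Big(\frac\lambda{2\pi}\Big)^{n/2}e^{-\lambda(z-t)^T(z-t)/2},\qquad\phi_{j,t}=2\lambda^{-1/2}q_j\varrho_t^{1/2}.$$
Differentiation gives $\Gamma(\phi_{j,t})=(\tau q_j^2+\lambda^{-1}\mathcal D_j)\varrho_t$, where
$$\mathcal D_jP=4\Gamma(q_j)P+4q_j\Gamma(q_j,P)+q_j^2\operatorname{tr}(G\nabla^2P).$$
Hence, for every polynomial $\omega$,
$$\int_{\mathbb R^n}\omega(t)\Gamma(\phi_{j,t})\,dt=(\tau q_j^2+\lambda^{-1}\mathcal D_j)\,e^{\Delta/(2\lambda)}\omega,\tag{7}$$
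where $\Delta$ is the Laplacian.

*Step 2: approximate inversion.* Taylor's formula for $h/\tau$ gives
$$h=\tau\pi(h)+\sum_j\tau q_j^2\,T_jh.$$
Here $\pi(h)$ is the cubic Taylor polynomial of $h/\tau$ at the origin. The value $T_jh(z)$ is a linear combination of weighted integrals of fourth derivatives of $h/\tau$ over the segment $[0,z]$. Define
$$h_0=h,\qquad h_{i+1}=-\lambda^{-1}\sum_j\mathcal D_jT_jh_i,\qquad P_j=\sum_{i<N}T_jh_i.$$
Each $h_i$ is $O(|z|^2)$, and telescoping gives
$$\sum_j(\tau q_j^2+\lambda^{-1}\mathcal D_j)P_j=h-h_N-\tau\sum_{i<N}\pi(h_i).\tag{8}$$

The iterates are estimated on two families of domains. Each step involves at most six derivatives. Shrinking $\Omega_\rho$ to $\Omega_{3\rho/4}$ in $N$ equal steps therefore gives
$$\|h_i\|_{3\rho/4}\le e^NN^{-5i}\qquad(0\le i\le N).$$

For the second family, note that $|h|\le C$ on the thin box
$$|\operatorname{Re}z_l|<L+5\rho/8,\qquad|\operatorname{Im}z_l|<1/N.$$
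Indeed, for $y\in B_{5\rho/8}$ and real $v$ with $|v|_\infty=1$, consider $\zeta\mapsto h(y+\zeta v)$ on the upper half disc of radius $\rho/8$. It is bounded by one on the diameter and by $e^N$ throughout. The harmonic measure of the arc at $\zeta=is$ is at most $Cs$, so the two constants theorem gives the claim.

Shrink this thin box, in $N$ equal steps, to the one with half widths $L+9\rho/16$ and $1/(2N)$. Each step multiplies the bound by at most $CN^{12}/\lambda\le N^{-5}$. By Cauchy's estimate,
$$\|h_i\|_{C^4(B_{\rho/2})}\le CN^{4-5i}\qquad(1\le i\le N).$$
Together with the hypothesis on $h_0$, these estimates give
$$\sup_{B_{\rho/2}}|P_j|\le C\eta,\qquad\|P_j\|_{5\rho/8}\le Ce^N,\qquad\Big\|h_N+\tau\sum_{i<N}\pi(h_i)\Big\|_{6\sigma}\le C\eta.\tag{9}$$

*Step 3: positivity.* By (P1), there are real polynomials $\tilde P_j$ of degree at most $CN$ with $\|P_j-\tilde P_j\|_{\rho/2}\le e^{-N}$. On polynomials of this degree, (P2) bounds the norm of $\Delta$ in $C(B_{\rho/2})$ by $CN^4$. Thus $|e^{-\Delta/(2\lambda)}\tilde P_j|\le C_1\eta$ on $B_{\rho/2}$, and the polynomial
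$$\omega_j=e^{-\Delta/(2\lambda)}\tilde P_j+C_1\eta$$
is nonnegative there.

If $z\in\Omega_{6\sigma}$ and $t\notin B_{\rho/2}$, then $|\operatorname{Re}z-t|\ge3\rho/8\ge3|\operatorname{Im}z|$. Hence
$$|\varrho_t(z)|\le\lambda^{n/2}\exp\big(-\tfrac49\lambda|\operatorname{Re}z-t|^2\big).$$
By (P2), $|\omega_j(t)|\le(C(1+|t|))^{CN}$. The part of the integral (7) with $\omega=\omega_j$ and $t\notin B_{\rho/2}$ is therefore at most $e^{-N}$ on $\Omega_{6\sigma}$. Combining (7)–(9),
$$h=\sum_j\int_{B_{\rho/2}}\omega_j(t)\Gamma(\phi_{j,t})\,dt+h',\qquad h'\in\mathcal H_{6\sigma},\quad\|h'\|_{6\sigma}\le C\eta.$$
The integrals are representable at cost $e^{C\lambda}$. For small $\eta_1$ and large $N$, Lemma 5.2 applies to $h_*+h'$. ∎

**Proof of Theorem 5.1.** Call a quantity *moderate* if, for all small $\epsilon$, it is bounded by a power of $1/\epsilon$ with an absolute exponent.

*Step 1: a smooth subsolution.* The function $W=\min\{\max\{V,\epsilon\},\bar v\}-\epsilon$ is Lipschitz, uniformly in $\epsilon$. Its gradient is $0$ or $\nabla V$ almost everywhere, so $H(y,\nabla W)\ge0$ almost everywhere.

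Let $W_1$ be its mollification at radius $\epsilon^4$. Since $H$ is concave in $p$ and locally Lipschitz in $y$, $H(y,\nabla W_1)\ge-C\epsilon^4$ on $B_\rho$. Put
$$U_0=(1-\epsilon)W_1,\qquad\Theta=H(\cdot,\nabla U_0).$$
Then $|U_0-V|\le C\epsilon$ on $\{V\le\bar v\}$. On a ball $N_{c\epsilon}(0)$, $U_0=0$ and $\Theta=Q$. Concavity gives $\Theta\ge\epsilon Q-C\epsilon^4$ elsewhere in $B_\rho$. Since $h_*\le C|y|^2$, it follows that
$$\Theta-\epsilon^2h_*\ge\tfrac14\epsilon Q\quad\text{on }B_\rho.\tag{10}$$

*Step 2: decomposition near the origin.* Fix $\kappa>0$ so that $Q-\kappa h_*$ has a positive definite quadratic part. After finitely many vectors are added to $\mathcal V$, with $h_*$ left unchanged, that part equals
$$\sum_vs_v^2(v^Ty)^2\,v^TG(0)v,\qquad s_v>0.$$
To see this, give the original vectors small coefficients. Then write the positive definite remainder as a sum of squares of linear forms, rotated so that none of their vectors lies in $\ker G(0)$.

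Let $\ell_v=\frac12s_v(v^Ty)^2+\frac13t_v(v^Ty)^3$. The cubic part of $\Gamma(\ell_v)$ depends on $t_v$ through the term $2s_vt_v(v^Ty)^3v^TG(0)v$. The numbers $t_v$ can therefore be chosen so that
$$Q-\kappa h_*-\sum_v\Gamma(\ell_v)\in\mathfrak m^4,$$
where $\mathfrak m$ is the ideal of analytic germs vanishing at the origin.

The germs $\Gamma(\ell_v)$ span $\mathfrak m^2/\mathfrak m^3$, so they generate $\mathfrak m^2$ by Nakayama's lemma. Hence there are $\zeta_v\in\mathfrak m^2$ such that, on a fixed neighborhood of the origin,
$$Q-\epsilon^2h_*=\sum_v(1+\zeta_v)\Gamma(\ell_v)+(\kappa-\epsilon^2)\sum_j\Gamma(\beta_j).\tag{11}$$

*Step 3: oscillation.* By rescaling fixed smooth functions, choose $\chi_0,\chi_1$ with $\chi_0^2+\chi_1^2=1$, where $\chi_0$ is supported in $N_{c\epsilon}(0)$ and equals one on $N_{c\epsilon/2}(0)$. By (10) and (11),
$$\Theta-\epsilon^2h_*=\sum\alpha^2\Gamma(\ell),$$
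where $(\alpha,\ell)$ runs over the pairs
$$\big(\chi_0\sqrt{1+\zeta_v},\ \ell_v\big),\qquad\big(\chi_0\sqrt{\kappa-\epsilon^2},\ \beta_j\big),\qquad\big(\chi_1\sqrt{(\Theta-\epsilon^2h_*)/\tau},\ y_i\big).$$
The number of pairs is independent of $\epsilon$, and all these functions have moderate norm in $C^6(B_{7\rho/8})$. For the last amplitude, this uses the lower bound $c\epsilon^3$ that (10) provides on the support of $\chi_1$.

Every pair satisfies $\ell(0)=0$, $\nabla\alpha(0)=0$ and $\alpha(0)\nabla\ell(0)=0$. Thus the functions
$$\Lambda^{-1}\big(\alpha\cos\Lambda\ell-\alpha(0)\big),\qquad\Lambda^{-1}\alpha\sin\Lambda\ell$$
vanish at the origin together with their gradients. List them as $\psi_l$. By (4),
$$\Theta-\sum_l\Gamma(\psi_l)=\epsilon^2h_*-\Lambda^{-2}\sum\Gamma(\alpha).$$
A moderate $\Lambda$ makes the last term at most $\epsilon^2\eta_1/2$ in $C^4(B_{3\rho/4})$.

*Step 4: exact correction.* The functions $U_0$ and $\psi_l$ have moderate $C^6$ norms. Approximate them by (P3), and delete the affine parts of the approximants. This gives polynomials $U$ and $\phi_l$ of moderate degree, with $|U-U_0|\le\epsilon$ on $B_0$ and
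$$H(\cdot,\nabla U)=\sum_l\Gamma(\phi_l)+\epsilon^2(h_*+h),\qquad\|h\|_{C^4(B_{3\rho/4})}\le\eta_1.$$
All the other terms in this identity are holomorphic and $O(|z|^2)$, so $h\in\mathcal H_\rho$. By (P2), the norms of $h$, $U$ and $\phi_l$ on $\Omega_\rho$ are at most $e^N$ for a moderate $N$. Lemma 5.3 completes the proof. ∎

## 6. The Ensemble Chase Theorem

Let $A(x)$ be the Gram matrix of the $K_\nu$ in $L^2(\Omega_{2\sigma})$. It is real and positive definite. Its entries are products of elementary integrals and do not involve the model. Let $\langle\cdot\rangle_x$ denote the average over $N_{2r}(x)$. For $\theta=(w,S)\in\mathcal W$, define
$$\mathcal N(\theta,x)^2=w^TAw+\operatorname{tr}(ASAS)+e^{2ak}\sum_\nu\bar\delta(c_\nu(x))^2,$$
$$F(\theta,x)=e^{-bk}\mathcal N(\theta,x)^2-\langle\hat V\rangle_x.\tag{12}$$

Thus $F$ is a regularized least squares BE at the centers, together with a linear term that favors large critics. It is a strongly convex quadratic function of $\theta$. Call $\theta\in\mathcal W$ *accurate at $x$* if
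$$F(\theta,x)\le\min_{\mathcal W}F(\cdot,x)+e^{-bk}.$$

Put $\vartheta=1/(\gamma(n+1))$, and let $\tilde V(y)$ be the average of $\hat V$ over the ball of radius $k^{-\vartheta}$ about $y$. Averaging multiplies each exponential kernel by a constant, so $\tilde V$ is a StaF expansion with the same centers.

**Theorem 6.1.** *For all large $k$, all $x\in D$, and every $\theta$ that is accurate at $x$,*
$$\sup_{y\in N_r(x)}|\tilde V(y)-V(y)|\le Ck^{-\vartheta}.\tag{13}$$
*If $V$ also extends to a bounded holomorphic function on $\Omega_\rho$, then*
$$\|\hat V-V\|_{C^2(B_0)}\le Ce^{-ck}.\tag{14}$$

**Proof.** *Step 1: an upper bound for every ensemble.* The first two terms of $\mathcal N^2$ are the squared $L^2$ norms of $\hat V$ on $\Omega_{2\sigma}$ and of
$$\Xi(z,z')=\sum_{\nu,\mu}S_{\nu\mu}K_\nu(z)K_\mu(z')$$
on $\Omega_{2\sigma}\times\Omega_{2\sigma}$. The sum subtracted in $\bar\delta$ is $\sum_{i,j}G_{ij}\partial_{z_i}\partial_{z'_j}\Xi$, evaluated at $z'=z$. Interior estimates therefore give $\|\bar\delta\|_\sigma\le C(1+\mathcal N)$.

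By Theorem 4.2, $\|\bar\delta\|_{C^2(B_0)}\le Ce^{-bk}(1+\mathcal N)$. Since $\bar\delta$ and its gradient vanish at the origin, (2) yields
$$H(y,\nabla\hat V)\ge-\eta Q(y)\ \text{ on }B_0,\qquad\eta=Ce^{-bk}(1+\mathcal N).$$

Let $y\in N_{2r}(x)$. A trajectory from $y$ with cost $J\le V(y)+1$ remains in $B_0$. Integrating (1) up to a sequence of times at which the state tends to zero gives $\hat V(y)\le(1+\eta)J$. Consequently
$$\hat V-V\le Ce^{-bk}(1+\mathcal N)\quad\text{on }N_{2r}(x).\tag{15}$$

*Step 2: comparison with an ideal ensemble.* Suppose that $U\in\mathcal H_{5\sigma}$, that $\|U\|_{5\sigma}^2\le B$, and that a family $\phi_t$ represents $H(\cdot,\nabla U)$ at cost $B\ge1$.

Project $U$ and $\phi_t$ orthogonally in $L^2(\Omega_{2\sigma})$ onto the expansions with weights in $E$. Denote the resulting weights by $w^\circ$ and $w_t$, and set
$$\theta^\circ=\Big(w^\circ,\ w^\circ w^{\circ T}+\int w_tw_t^T\,dt\Big)\in\mathcal W.$$
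By Theorem 4.1 and interior estimates, projection changes any $\phi\in\mathcal H_{5\sigma}$ by at most $Ce^{-2ak}\|\phi\|_{5\sigma}$ in $C^1(B_0)$. The mean BE of $\theta^\circ$ is therefore at most $CBe^{-2ak}$ on $B_0$. Since $Me^{-2ak}$ is bounded, $\mathcal N(\theta^\circ,x)\le CB$, and
$$F(\theta^\circ,x)\le CB^2e^{-bk}-\langle U\rangle_x.$$

For an accurate $\theta$, it follows that
$$e^{-bk}\mathcal N^2+\langle V-\hat V\rangle_x\le\langle V-U\rangle_x+CB^2e^{-bk}.$$
By (15), replacing $V-\hat V$ with its absolute value adds at most $Ce^{-bk}(1+\mathcal N)$ to the left side. Young's inequality then gives
$$\tfrac12e^{-bk}\mathcal N^2+\big\langle|V-\hat V|\big\rangle_x\le\sup_{N_{2r}(x)}|V-U|+CB^2e^{-bk}.\tag{16}$$

*Step 3: rates.* Apply Theorem 5.1 with $\epsilon=(bk/4)^{-1/\gamma}$. Then $B^2=e^{bk/2}$, and (16) gives $\langle|V-\hat V|\rangle_x\le Ck^{-1/\gamma}$. Since $V$ is Lipschitz,
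$$|\tilde V-V|\le Ck^{n\vartheta}k^{-1/\gamma}+Ck^{-\vartheta}\le Ck^{-\vartheta}\quad\text{on }N_r(x).$$
This proves (13).

If $V$ is holomorphic, take $U=V$ and $\phi_t=0$. Then (16) gives $\mathcal N\le C$ and $\langle|V-\hat V|\rangle_x\le Ce^{-bk}$. In particular, $\hat V-V$ is bounded on $\Omega_\sigma$ and uniformly Lipschitz on $B_0$. It is therefore at most $Ce^{-bk/(n+1)}$ in modulus on $N_r(x)$. Theorem 4.2 with $a'=b/(n+1)$ gives (14). ∎

The proof tolerates errors of size $e^{-2ak}$ in the values of $f,g,Q$ at the centers, because such errors change $1+\mathcal N$ by a bounded factor. Estimate (14) also bears on the lack of memory discussed in [1]. When $V$ is analytic, the critic learned in one ball is already accurate on the entire operating region.

It remains to maintain accurate weights as the state moves. The following theorem is the counterpart of the Gradient Chase Theorem of [1], with Bellman errors in place of samples of $V$.

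**Theorem 6.2 (Ensemble Chase Theorem).** *Fix $k$. Let $x(t)\in D$ satisfy $|\dot x|\le v$, and put $t_j=j\Delta t$. For a sufficiently small step size $\lambda>0$ and any $\theta_0\in\mathcal W$, define*
$$\theta_{j+1}=\operatorname{proj}_{\mathcal W}\big(\theta_j-\lambda\nabla_\theta F(\theta_j,x(t_j))\big).\tag{17}$$
*There are $j_0$ and $\Delta_0>0$ such that, if $\Delta t\le\Delta_0$ and $j\ge j_0$, then $\theta_{j+1}$ is accurate at $x(t)$ for all $t\in[t_j,t_{j+1}]$.*

**Proof.** By compactness of $D$ and positivity of $A(x)$, the Hessian of $F(\cdot,x)$ lies between $\mu_0I$ and $\mu_1I$ for some $0<\mu_0\le\mu_1$. For $\lambda\le1/\mu_1$, the map in (17) is a contraction with factor $\varkappa=1-\lambda\mu_0$. Its fixed point is the minimizer $\theta^*(x)$.

The coefficients of $F$ are Lipschitz on $D$. Strong convexity therefore shows that $\theta^*$ is bounded and Lipschitz, say with constant $\Lambda$. For $t\in[t_j,t_{j+1}]$,
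$$|\theta_{j+1}-\theta^*(x(t))|\le\varkappa|\theta_j-\theta^*(x(t_j))|+\Lambda v\Delta t.$$
By iteration, the left side is at most
$$\varkappa^{j+1}|\theta_0-\theta^*(x(0))|+\frac{\Lambda v\Delta t}{1-\varkappa}.$$
Uniform continuity of $F$ on bounded sets completes the proof. ∎

Theorems 6.1 and 6.2 solve the StaF approximation problem of [1, Section 2] for the unknown value function.

## 7. Application to Adaptive Dynamic Programming

Let $D$ contain $\{V\le V(x_0)+1\}$. The transient of (17) is run at $x_0$ before control begins, and the critic and its centers are held fixed between updates. Two control laws are considered. The first is the usual one,
$$u=-\tfrac12g(x)^T\nabla\hat V(x).\tag{18}$$

When $V$ has kinks, a sample and hold law is used instead (cf. [19]). Put $d=k^{-\vartheta/2}$, and choose $\Delta t$ to divide $d$. At each multiple of $d$, select a minimizer of
$$d\big(Q(x)+|u|^2\big)+\tilde V\big(x+d(f(x)+g(x)u)\big)\tag{19}$$
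among the $u$ for which the argument of $\tilde V$ lies in $N_r(x)$. This control is then held for time $d$. Both laws use the model only within distance $r$ of the state.

**Theorem 7.1.** *Let $k$ be large and $\Delta t$ be sufficiently small. Under (19),*
$$\int_0^T\big(Q(x)+|u|^2\big)dt\le V(x_0)+Cd(1+T)\quad\text{for all }T\ge0,$$
*and $\limsup_{t\to\infty}V(x(t))\le C\sqrt d$.*

*If $V$ extends to a bounded holomorphic function on $\Omega_\rho$, then under (18) the state tends to the origin and*
$$J(x_0,u)\le(1+Ce^{-ck})V(x_0).$$

**Proof.** It is shown below that accurate weights keep the state in $D$ and its speed bounded. Accuracy at every update then follows by induction from the estimate in the proof of Theorem 6.2.

For (18), let $u^*=-\frac12g^T\nabla V$. The gradients of $V$ and $\hat V$ vanish at the origin, so (14) gives $|u-u^*|^2\le\eta Q(x)$ with $\eta=Ce^{-ck}$. By (1),
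$$\frac d{dt}V(x)+Q(x)+|u|^2\le\eta Q(x).$$
Thus $V$ decreases and $(1-\eta)J\le V(x_0)$. The state is square integrable and has bounded speed, so it tends to zero.

For (19), let $\Psi(u)$ be the expression in (19) with $V$ in place of $\tilde V$. Take a control $u_1$ from $x\in D$ with cost at most $V(x)+d^2$. Its trajectory $x_1$ remains in $B_0$, and
$$\int_0^d\big(Q(x_1)+|u_1|^2\big)dt+V(x_1(d))\le V(x)+d^2.$$
Since $V$ is Lipschitz,
$$V(x)-V(x_1(d))\le Cd+C\int_0^d|u_1|\,dt.$$
Hence $\int_0^d|u_1|^2dt\le Cd$. The mean $\bar u$ of $u_1$ on $[0,d]$ is therefore bounded, and
$$x_1(d)=x+d(f(x)+g(x)\bar u)+O(d^2).$$
Jensen's inequality gives $\Psi(\bar u)\le V(x)+Cd^2$.

By (13), the selected control also satisfies $\Psi(u)\le V(x)+Cd^2$. The Lipschitz bound on $V$ then forces $|u|\le C$. Consecutive sampled states $x_j,x_{j+1}$ consequently satisfy
$$\int_{jd}^{(j+1)d}\big(Q(x)+|u|^2\big)dt+V(x_{j+1})\le V(x_j)+Cd^2.\tag{20}$$
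Summation proves the cost estimate.

Moreover, (20) gives $V(x_{j+1})\le V(x_j)-dQ(x_j)+C_2d^2$. If $Q(x_j)\ge2C_2d$, then $V$ decreases by at least $C_2d^2$. Otherwise $|x_j|\le C\sqrt d$, and so $V(x_{j+1})\le C\sqrt d$. The second case must eventually occur, and the bound persists afterward. Between samples, $V$ changes by $O(d)$. This proves the ultimate bound and shows that the state remains in $D$. ∎

## 8. Conclusion

Local Bellman errors cannot guarantee a bounded state on the class of smooth regulation problems. On analytic problems with a nonvanishing input matrix, they yield nearly optimal control for every radius, even when the value function is not differentiable. Averaging the BE over an ensemble makes the learning problem convex, and it turns the inequality that selects the value function into an identity that propagates out of the ball.

The law developed here differs from the actor–critic law of [2], and no guarantee is claimed for the three kernel implementation in [1]. It requires prior values of $L$ and $\rho$. The exponent $\vartheta$ has not been optimized, and the program (12) is severely ill conditioned for large $k$, so the results concern convergence and do not establish practical efficiency. By Theorem A.1, shrinking the ball cannot reduce the order of the number of predetermined evaluation points.

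## Appendix A. A Lower Bound on the Number of Evaluation Points

Since $k$ is of order $M^{1/n}$, estimate (14) determines the optimal control at the current state to within $C\exp(-cM^{1/n})$. The exponent $1/n$ cannot be improved.

**Theorem A.1.** *Let $n\ge2$, let $D$ contain $e_1=(1,0,\dots,0)$, let $L$ be large, and let $\rho>0$. There is a family of problems satisfying Assumption 2.2, whose data and value functions are holomorphic and uniformly bounded on $\Omega_\rho$, with the following property. For any $M\ge1$ points of $B_0$, two members have identical data at those points, while their optimal controls at $e_1$ differ by at least $\exp(-CM^{1/n})$.*

**Proof.** Let $N=\lceil nM^{1/n}\rceil$. Since $\binom{n+N}n>M$, some real polynomial $P$ of degree at most $N$ vanishes at all the points and has supremum norm one on $B_0$.

Write $y=(y_1,y')$. For $\alpha\in\mathbb R^{n-1}$ with $|\alpha|\le\alpha_0$, let
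$$\Phi(v)=\big(v_1,\ v'+\alpha v_1(1-v_1)\big).$$
This polynomial automorphism fixes $0$ and $e_1$, and it carries the vector field $-v$ to $-y+y_1^2(0,\alpha)$.

As $\alpha$ varies, the curves $t\mapsto\Phi(te_1)$ cover a fixed cube about $e_1/2$. By (P2), the integral of $P^2$ over that cube is at least $e^{-CN}$. Hence some $\alpha$ satisfies
$$\int_0^1tP(\Phi(te_1))^2dt\ge e^{-CN}.$$
Define a polynomial $\psi$ by
$$\psi(\Phi(v))=e^{-C_3N}v_1v_2\int_0^1tP(\Phi(tv))^2dt.$$

Let $\chi$ be a fixed smooth compactly supported function that equals one on $B_\rho$. Set
$$g=I,\qquad f=\chi y_1^2(0,\alpha),\qquad V_\pm=|y|^2\pm\chi\psi,\qquad Q_\pm=\tfrac14|\nabla V_\pm|^2-f^T\nabla V_\pm.$$
Take $\alpha_0$ small and $C_3$ large. By (P2), both $V_\pm$ and $Q_\pm$ then lie between $\frac12|y|^2$ and $2|y|^2$, and all the functions are uniformly bounded on $\Omega_\rho$. Thus $V_\pm$ are the value functions, and Assumption 2.2 holds.

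On $B_0$, with $y=\Phi(v)$,
$$Q_+-Q_-=2(y-f)^T\nabla\psi=2e^{-C_3N}v_1v_2P(y)^2,$$
which vanishes at the given points. The optimal controls at $e_1$ differ by
$$|\nabla\psi(e_1)|\ge\partial_{y_2}\psi(e_1)=e^{-C_3N}\int_0^1tP(\Phi(te_1))^2dt\ge e^{-CN}.\qquad∎$$
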